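# Side-information Lowers the Query Complexity of Graph Matching: Sharp Constants for Symmetric Edge Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many edges of two correlated random graphs must be read in order to match almost all of their $n$ vertices. The graphs have a constant number of communities, the smallest of which holds a fraction $\alpha$ of the vertices. All matched edges follow one fixed finite-alphabet law with mutual information $I>0$. For balanced laws, which include uniform marks with additive noise, the optimal number of adaptive queries is $(2+2\alpha+o(1))\,n\log n/I$ when the community memberships are given, and $(4+o(1))\,n\log n/I$ when they are not. For detecting the correlation, the constants are $2\alpha$ and $2$. Two rounds of queries attain the matching bounds, and the converse allows unlimited adaptivity. For unbalanced laws we determine the order $n\log n$ but not the constant.

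## I. Introduction

In graph matching, an agent uses the correlation between the edges of two graphs to recover a hidden correspondence between their vertices. In applications such as network de-anonymization, the edges often have to be looked up one at a time, so the number of lookups is a basic cost.

Shirani, Garg and Erkip [1], [2] studied fully observed graphs with marked edges and community structure. Their converse says that the mutual informations of the edge pairs must add up to about $n\log n$. They also found that their scheme succeeds under the same conditions whether or not the memberships are given. Sharp thresholds under full observation were later obtained for Erdős–Rényi graphs [3], [4] and for block models [5].

Less is known under partial observation. Huang and Yang [6] found the sharp threshold for detecting correlation from two randomly sampled induced subgraphs; see also [7] on partially correlated graphs. Those samples are not adaptive. For adaptively testing isomorphism of two unknown graphs, Fischer and Matsliah [8] proved an $\Omega(n)$ lower bound, and Onak and Sun [9] gave an upper bound of $n2^{O(\sqrt{\log n})}$. The bounds of Rácz and Schiffer [10] for adaptively finding a planted clique leave a polylogarithmic gap.

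For a fixed edge law, the counting behind the converse of [1] asks for only $n\log n/I$ edge pairs, that is, $2n\log n/I$ queries. We determine how closely this can be approached when all blocks share one balanced law (Definition 3). In units of $n\log n/I$, the optimal numbers of queries are as follows.

| | With side-information | Without side-information |
|---|---|---|
| Matching | $2+2\alpha$ | $4$ |
| Detection | $2\alpha$ | $2$ |

So the counting bound cannot be attained, and the equivalence of the two scenarios in [1] does not extend to query complexity. The memberships carry only $O(n)$ bits, yet they change the leading term. We also obtain an $\Omega(n\log n)$ lower bound for testing graph isomorphism. The best earlier bound known to us is that of [8].

Section II sets up the model. Section III bounds the likelihood of an adaptive sample. Section IV gives the matching scheme, Section V the converse, and Section VI concludes. The longer proofs are in the Appendix.

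## II. Preliminaries

### A. Problem Formulation

Logarithms are natural. Fix a law $P_{XY}$ on a finite product alphabet, with positive marginals and $I=I(X;Y)>0$. Put
$$\ell(x,y)=\frac{P_{XY}(x,y)}{P_X(x)P_Y(y)},\qquad M=\max\{2,\max\ell\}.$$

**Definition 1 (Correlated Pair).** Two $n$-sets $V,V'$ are partitioned, independently and uniformly, into communities $V_a,V'_a$ of sizes $n_1\le\dots\le n_c$. Here $c$ is fixed and $n_1/n\to\alpha>0$. The bijection $\pi:V\to V'$ is uniform among those mapping each $V_a$ to $V'_a$. Given $\pi$, the pairs of marks $(X_e,Y_{\pi e})$, $e\in\binom V2$, are i.i.d. with law $P_{XY}$.

We denote this model by $\mathbb P$. Under the null model $\mathbb Q$, all marks are independent of each other and of $\pi$, with the same marginals.

**Definition 2 (Query Algorithm).** A query reveals one mark $X_e$ or $Y_{e'}$. An algorithm may be randomized and adaptive, and its budget bounds the number of queries on every run. With side-information, it is given both partitions.

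It *matches* if the expected fraction of vertices on which its output agrees with $\pi$ tends to one. It *detects* if it distinguishes $\mathbb P$ from $\mathbb Q$ with vanishing error probabilities.

**Remark 1.** Without side-information, $\pi$ is a uniform bijection and the problem is exactly the case $c=1$, $\alpha=1$. It therefore suffices to treat known partitions, which we fix from now on.

**Definition 3 (Balanced Law).** Let
$$I^+=\max\Big\{\max_xD(P_{Y|X=x}\|P_Y),\ \max_yD(P_{X|Y=y}\|P_X)\Big\}\ \ge I.$$
The law is *balanced* if $I^+=I$.

**Remark 2.** If $X$ is uniform on $\mathbb Z_l$ and $Y$ is $X$ plus independent noise, the law is balanced. This covers $G(n,1/2)$ with independently flipped edges, and isomorphic copies of $G(n,1/2)$.

### B. Partial Matchings and Observed Links

Set
$$k=\frac{\log n}{I^+},\qquad b=\lceil\log\log n\rceil,\qquad B=\lceil k^2\rceil b.$$
All converse estimates are uniform over algorithms. We may therefore assume that the algorithm is deterministic, never repeats a query, and idles after halting.

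Let $H_t,H'_t$ be the graphs of edges queried in the first $t$ steps. They are determined by the first $t-1$ answers. We write $d_t$ for degrees in these graphs, $|H|$ for the number of edges of $H$, and $e_H(S)$ for the number of edges inside $S$.

A *pair* is an element $p=(u,u')$ of some $V_a\times V'_a$. Put $w(p)=1/n_a$ and $d_t(p)=d_t(u)d_t(u')$. Then
$$\sum_pd_t(p)\le4|H_t||H'_t|\le t^2.\tag{1}$$

A *partial matching* $\varphi$ is a set of pairs with no repeated vertex, and we regard $\pi$ as one. Let $q(\varphi)=\mathbb P(\varphi\subset\pi)$. For $|\varphi|\le3B$ and large $n$,
$$q(\varphi)=(1+o(1))\prod_{p\in\varphi}w(p),\qquad n^{-|\varphi|}\le q(\varphi)\le\Big(\frac2{\alpha n}\Big)^{|\varphi|}.$$

A *link* of $\varphi$ consists of an edge $e$ inside the domain of $\varphi$ and its image $\varphi e$. These are its two *sides*. The link is *observed* once both sides have been queried. Let $L_\varphi(t)$ be the product of $\ell(X_e,Y_{\varphi e})$ over the links of $\varphi$ observed by time $t$.

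For fixed $\varphi$, the process $L_\varphi(t)$ is a $\mathbb Q$-martingale. Also, $L_\pi(t)$ is the density of $\mathbb P$ with respect to $\mathbb Q$ on $\pi$ and the first $t$ answers. The *common graph* $C_t$ has the pairs of $\pi$ as vertices and the observed links of $\pi$ as edges.

**Lemma 1.** For each $\delta>0$ there is $s>0$ with the following property. Select links of $\pi$ as they become observed, using only $\pi$ and the earlier answers. For every $x>0$, with $\mathbb P$-probability at least $1-e^{-sx}$, at all times
$$\sum_{\text{selected links}}\log\ell\ \le\ (1+\delta)I^+\cdot\#\{\text{selected links}\}+x.$$

*Proof.* Given $\pi$ and the past, the second side of a link follows the conditional law of $P_{XY}$ given the first side. So $\log\ell$ is almost surely bounded and has conditional mean at most $I^+$. For small $s$, the process $\exp\big(s\sum(\log\ell-(1+\delta)I^+)\big)$ is a supermartingale. Apply the maximal inequality. ∎

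## III. Likelihood of Adaptive Samples

An adaptive algorithm might try to steer its queries toward matched vertices before it can identify any of them. This section rules that out while the common graph is small and carries little information.

**Definition 4 (Tame Bijection).** Fix $\epsilon\in(0,1)$. Given the answers, $\pi$ is *tame at time $t$* if

- (T1) $|C_t|\le B$;
- (T2) $d_t(p)\le nB$ for every $p\in\pi$;
- (T3) $L_\varphi(t)\le n^{(1-\epsilon)|\varphi|}$ for every $\varphi\subset\pi$.

The *mass* of a set $\mathcal A$ of bijections is $\mathbb E_\pi[L_\pi(t)\mathbf 1\{\pi\in\mathcal A\}]$, where $\pi$ follows its prior and the answers are held fixed. Let $m_t(\varphi)$ be the mass of the tame bijections containing $\varphi$.

**Theorem 1.** Fix $\epsilon$ and an integer $r$, and let the budget be $T\le4nk$. With $\mathbb Q$-probability at least $1-e^{-\log^4n}$,
$$m_t(\varphi)\le q(\varphi)\big(L_\varphi(t)+o(1)\big)$$
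uniformly over $t\le T$ and $|\varphi|\le r$.

Appendix A contains the proof. Its induction over extensions of a fixed substructure is in the spirit of Kim and Vu [11].

Let $\sigma$ be the first time at which $\pi$ is not tame, or $T$ if there is none.

**Corollary 1.** In the setting of Theorem 1, let $\emptyset=\Phi_0\subset\Phi_1\subset\cdots$ be families of ordered partial matchings of size $r$, with $\Phi_t$ determined by the first $t-1$ answers. Then
$$\mathbb E_{\mathbb P}\#\{\varphi\in\Phi_\sigma:\varphi\subset\pi\}\le\mathbb E_{\mathbb Q}\sum_{\varphi\in\Phi_T}q(\varphi)\big(L_\varphi(T)+o(1)\big)+o(1).$$
In particular, the left side is $O(n^{-r}\max|\Phi_T|)+o(1)$.

*Proof.* Let $t_\varphi$ be the time at which $\varphi$ enters the family. Then
$$\mathbb P(\varphi\subset\pi,\ t_\varphi\le\sigma)\le\sum_{t\le T}\mathbb E_{\mathbb Q}\big[\mathbf 1\{t_\varphi=t\}\,m_{t-1}(\varphi)\big].$$
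Apply Theorem 1, and replace $L_\varphi(t-1)$ by $L_\varphi(T)$ using the martingale property. Since $m_t\le M^B$, the failure event contributes at most $n^{2r}M^Be^{-\log^4n}=o(1)$ in total. ∎

## IV. Matching with Few Queries

### A. Matching with Side-information

The scheme finds seeds in two induced subgraphs, sampled as in [6], [10]. It then identifies the other vertices by their edges to the seeds, as in [12]. Put $\kappa=\log n/I$, and fix a small $\epsilon>0$ and a much smaller $\delta>0$.

*Round 1.* Choose $U\subset V_1$ and $U'\subset V'_1$, each of size $\lceil\sqrt{2(1+3\epsilon)n_1\kappa}\,\rceil$. Query all edges inside them.

For partial matchings $S\subset\varphi\subset U\times U'$, let $L_{\varphi,S}$ be the product of $\ell$ over the links of $\varphi$ that are not links of $S$. Call $\varphi$ *typical* if it has size $m=\lceil2(1+2\epsilon)\kappa\rceil+1$ and
$$L_{\varphi,S}\ge n^{(1+\epsilon)|\varphi\setminus S|}\quad\text{whenever }|\varphi\setminus S|\ge\delta\kappa.$$
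Pick a typical $\varphi$, or halt if there is none. Use any $\lceil(1+\epsilon)\kappa\rceil$ of its pairs as seeds.

*Round 2.* In both graphs, query all edges from the seeds to the vertices outside $U$ and $U'$. For such vertices, say that $(v,v')$ *passes* if some set $J$ of seeds, omitting at most $4\delta\kappa$ of them, satisfies
$$\prod_{(u,u')\in J}\ell(X_{uv},Y_{u'v'})\ge n^{1+\epsilon/2}.$$
Keep each passing $(v,v')$ that shares no vertex with another one, and extend arbitrarily to a bijection.

**Theorem 2.** For every fixed law with $I>0$ and every $\eta>0$, the parameters can be chosen so that the scheme matches with at most $(2+2\alpha+\eta)\,n\log n/I$ queries. Round 1 alone detects with at most $(2\alpha+\eta)\,n\log n/I$ queries.

Appendix B contains the proof.

### B. Matching without Side-information

By Remark 1, the same scheme applies with $V_1=V$ and $V_1'=V'$.

**Corollary 2.** Without side-information, $(4+\eta)\,n\log n/I$ queries suffice for matching and $(2+\eta)\,n\log n/I$ suffice for detection.

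## V. Converse Results

The converse shows that the costs of the two rounds must add. The following quantity separates them.

**Definition 5 (Excess).** The excess of a query graph is
$$\operatorname{ex}(H)=\max_S\big(e_H(S)-k|S|\big).$$
It is nondecreasing in $H$ and lies in $[0,|H|]$.

First, an algorithm cannot detect the correlation until it has built up a large excess.

**Theorem 3.** Fix $\beta\in(0,1)$. Suppose an algorithm has budget $T\le4nk$ and always keeps
$$\operatorname{ex}(H_t)+\operatorname{ex}(H'_t)\le2(1-\beta)n_1k.\tag{2}$$
Then $\mathbb P(|C_T|\le B)\to1$. Moreover, the total variation distance between the laws of its answers under $\mathbb P$ and $\mathbb Q$ tends to zero.

Second, excess does not count toward the information needed for matching. This refines the counting in [1, Theorem 4].

**Theorem 4.** Fix $\delta>0$. For any algorithm, with $\mathbb P$-probability $1-o(1)$, either it mislabels more than $\delta n$ vertices or its final graphs satisfy
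$$\min\big\{|C|,\ |H|-\operatorname{ex}(H),\ |H'|-\operatorname{ex}(H')\big\}\ge(1-4\delta)nk.$$

Appendices C and D contain the proofs.

**Theorem 5.** For every fixed law with $I>0$ and every $\eta>0$, there is $\delta>0$ such that:

1. An algorithm with budget $(2+2\alpha-\eta)\,n\log n/I^+$ mislabels more than $\delta n$ vertices with probability tending to one.
2. An algorithm with budget $(2\alpha-\eta)\,n\log n/I^+$ has vanishing advantage in distinguishing $\mathbb P$ from $\mathbb Q$.

Without side-information, both statements hold with $\alpha=1$.

*Proof.* Part 2 follows from Theorem 3, since $\operatorname{ex}(H)\le|H|$.

For Part 1, choose $\beta,\delta>0$ with $2\beta+8\delta<\min(\eta,1)$. Apply Theorem 3 to the algorithm halted just before any query that would violate (2). With probability $1-o(1)$, the halted run observes at most $B$ links of $\pi$.

By Theorem 4, outside an event of probability $o(1)$, a full run with at most $\delta n$ errors observes more than $B$ links. Such a run therefore violates (2). Theorem 4 then gives
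$$|H|+|H'|\ge(2-8\delta)nk+2(1-\beta)n_1k,$$
which exceeds the budget for large $n$. ∎

For balanced laws, Theorems 2 and 5 establish the table in Section I.

**Corollary 3.** Distinguishing isomorphic pairs of $n$-vertex graphs from pairs that differ in at least $n^2/5$ edges under every bijection, with error probability at most $1/3$, requires $(2-o(1))\,n\log_2n$ adaptive edge queries.

*Proof.* By Hoeffding's inequality and a union bound, two independent copies of $G(n,1/2)$ are this far apart with probability $1-o(1)$. Apply Theorem 5 with $X=Y$ a uniform bit. ∎

**Remark 3.** One round cannot replace two. For non-adaptive queries, $\mathbb E|C|=O(T^2/n^2)$. By Theorem 4, matching then requires $T=\Omega(n^{3/2}\sqrt{\log n})$.

## VI. Conclusion

For a common balanced edge law, matching requires $2n\log n/I$ queries to identify the vertices and a further $2n_1\log n/I$ to find the first seeds. Without the memberships, $n_1$ is replaced by $n$. We have not determined the constants for unbalanced or block-dependent laws. The scheme runs in time $n^{O(\log n)}$, and we do not know whether a polynomial-time algorithm can attain the same budget.

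## Appendix

### A. Proof of Theorem 1

Let $\Lambda=(\log n)^{20}$. Note that $B\le\log^3n$ for large $n$. The next lemma lets us treat any set $E$ of queries, chosen with hindsight, as if it had been answered first.

**Lemma 2.** With $\mathbb Q$-probability at least $1-e^{-\log^4n}$, the following holds for every $t\le T$, every $\varphi$ with $|\varphi|\le3B$, and every set $E$ of edges queried by time $t$.

There is a set $Z=Z(\varphi,E)$ of edges queried by time $t$, disjoint from $E$, with $|E\cup Z|+1\le\Lambda(|E|+1)$ and the following property. Call an observed link of $\pi\supset\varphi$ *exceptional* if it is not a link of $\varphi$ and has either both sides in $E$ or a side in $Z$. Then, for every $s\ge0$, the tame $\pi\supset\varphi$ with at most $s$ exceptional links have mass at most
$$(1+1/\log n)\,M^s\,q(\varphi)L_\varphi(t).$$

*Proof.* Fix in advance $\varphi$, an arbitrary edge set $E$, and hypothetical marks on $E$. Put $\theta=(|E|+1)^{-1}(\log n)^{-16}$ and $\gamma=1/\log n$. Run the algorithm on the real marks, and maintain weights $W_t(\pi)$ for $\pi\supset\varphi$, starting from $1$.

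Say that a query $f\notin E$ *hits* $\pi$ if:

- $f$ is a side of a link of $\pi$ that is not a link of $\varphi$;
- the other side is in $E$ or was queried earlier; and
- $\pi$ has so far been hit fewer than $B$ times.

Let $h_t=\mathbb E_\pi[W_{t-1}\mathbf 1\{\text{hit at step }t\}\mid\varphi\subset\pi]$, which is predictable. If $h_t>\theta$, flag the query and leave the weights unchanged. Otherwise, multiply the weight of each hit $\pi$ by the value of $\ell$ on that link, using the hypothetical marks on $E$.

Let $N_t(\pi)\le B$ count the hits. Both
$$\bar W_t=\mathbb E_\pi[W_t\mid\varphi\subset\pi]\qquad\text{and}\qquad\mathbb E_\pi[W_tN_t\mid\varphi\subset\pi]-\sum_{i\le t}h_i$$
are $\mathbb Q$-martingales. Their increments vanish at flagged steps and are otherwise at most $BMh_t$ in absolute value.

Stop when $\sum h_i$ first exceeds $3B$. Up to and including that step, the squares of the predictable increment bounds sum to at most $4M^2B^3\theta$. By the maximal Azuma inequality, neither stopped martingale moves by $\gamma$, except with probability
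$$4\exp\Big(-\frac{\gamma^2}{8M^2B^3\theta}\Big)\le4\exp\Big(-\frac{(|E|+1)\log^5n}{8M^2}\Big).$$
In that case $\sum h_i\le B(1+\gamma)+\gamma<3B$, so the stop never occurs. Hence $\bar W_t\le1+\gamma$ throughout, and at most $3B/\theta$ queries are flagged.

For a given $|E|$, there are $\exp(O((|E|+1)\log^4n))$ choices of $\varphi$, $E$ and the marks. A union bound covers all choices with the stated probability.

Now let $E$ be queried by time $t$, and take the hypothetical marks to be the real ones. Let $Z$ be the set of queries flagged by time $t$. If $\pi$ is tame, the cap of $B$ hits has no effect up to time $t$. Every factor of $L_\pi(t)$ that is absent from $L_\varphi(t)W_t(\pi)$ belongs to an exceptional link. So $L_\pi(t)\le M^sL_\varphi(t)W_t(\pi)$, and averaging over $\pi$ proves the lemma. ∎

Work on the event of Lemma 2. Fix $t$, drop it from the notation, and put
$$\rho_j=\max_{|\varphi|=j}n^j\,m(\varphi).$$
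We may assume that $\varphi$ lies in some tame bijection, since otherwise $m(\varphi)=0$. We improve the bound in three steps.

**Step 1: $\rho_j\le n^{b^3}$ for $j\le b^9$.**

Let $R=\lfloor\epsilon\log n/(8\log\Lambda)\rfloor$. For a partial matching $\psi$, set $E_0=\emptyset$ and $E_{i+1}=E_i\cup Z(\psi,E_i)$. Then $|E_R|\le n^{\epsilon/8}$. Say that a tame $\pi\supset\psi$ *ends at* $\psi$ if each of its observed links with both sides in $E_R$ is a link of $\psi$.

The sets $E_{i+1}\setminus E_i$ are disjoint. So if $\pi$ ends at $\psi$, then for some $i<R$ it has at most $2B/R$ exceptional links for $(\psi,E_i)$. By Lemma 2, the mass ending at $\psi$ is at most
$$2RM^{2B/R}q(\psi)L_\psi=n^{O(b^2)}q(\psi)L_\psi.$$

If $\pi$ does not end at $\psi$, then $\pi\setminus\psi$ contains a non-isolated vertex of $C$ whose two coordinates both touch $E_R$. There are at most $4n^{\epsilon/4}$ candidates for this pair. Add it to $\psi$ and repeat. Starting from $\varphi$, every tame $\pi\supset\varphi$ ends after at most $2B$ additions. Using (T3),
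$$m(\varphi)\le n^{O(b^2)}\sum_{i=0}^{2B}(4n^{\epsilon/4})^i\Big(\frac2{\alpha n}\Big)^{j+i}\min\big\{M^{(j+i)^2},\,n^{(1-\epsilon)(j+i)}\big\}.$$
For $i\le2j/\epsilon$, the first entry of the minimum bounds the summand by $n^{-j+o(1)}$. For larger $i$, the second bounds it by $n^{-\epsilon i/2}\le n^{-j}$. This proves Step 1.

**Step 2: $\rho_j\le n^{o(1)}$ for fixed $j$.**

Let $|\varphi|=j<b^4$, and put $\Gamma=n^{1/(20(2j+1))}$ and $\zeta=\Gamma^{-1/2}$. There is $D\in\{1,\Gamma,\dots,\Gamma^{2j}\}$ such that none of the $2j$ vertices of $\varphi$ has degree in $(D,D\Gamma]$. Let $E$ consist of all queried edges at those vertices of $\varphi$ that have degree at most $D$. Let $Z=Z(\varphi,E)$. Then $D\le n^{1/20}$, $|E|\le2jD$ and $|Z|\le\Lambda^2D$.

For a pair $p=(u,u')$, put
$$z(p)=d_Z(u)d(u')+d(u)d_Z(u'),$$
where $d_Z$ is the degree in $Z$. Then $\sum_pz(p)\le4|Z|T\le n^{1.06}$.

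If a vertex of $\varphi$ touches $Z$, its degree exceeds $D\Gamma$. By (T2), its partner has degree at most $nB/(D\Gamma)$. Therefore
$$z(p)\le nB\Lambda^2/\Gamma\le\zeta n\qquad(p\in\varphi).$$

Call $p\notin\varphi$ a *pivot* if $z(p)>\zeta n$, or if both its coordinates touch $E$. Since $\zeta\ge n^{-1/40}$, there are at most $n^{1/4}$ pivots.

Define a graph $\mathcal Z$ on the non-pivot pairs. It joins $(u,u')$ to $(v,v')$ when $uv$ and $u'v'$ are both queried and at least one lies in $Z$. Its maximum degree is at most $\zeta n$, and it has at most $n^{1.06}\le(\zeta n)^2$ edges. If $\pi\supset\varphi$ contains no pivot, all its exceptional links are edges of $\mathcal Z$.

Put $s=b^8$, and split the tame $\pi\supset\varphi$ into three classes.

- *Those containing a pivot.* Their mass is at most $n^{-j-3/4}\rho_{j+1}$.
- *Those with at most $(j+s)^2$ exceptional links.* By Lemma 2, their mass is at most $n^{-j+o(1)}$, uniformly in $j<b^4$.
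- *The rest.* Their exceptional links span at least $s$ pairs outside $\varphi$.

For the last class, add exceptional links one at a time, each bringing one or two new pairs, until there are $i\in\{s,s+1\}$ new pairs. A step with one new pair has at most $(j+s)\zeta n$ choices, and a step with two has at most $(\zeta n)^2$. So there are at most $(2(j+s)\zeta n)^i$ possible extensions. By Step 1, the mass of this class is at most
$$2\big(2(j+s)\zeta\big)^sn^{b^3-j}=n^{-j-\Omega(b^4)}.$$

Thus $\rho_j\le n^{o(1)}+n^{-3/4}\rho_{j+1}$ uniformly for $j<b^4$. Iterating down from $\rho_{b^4}\le n^{b^3}$ proves Step 2.

**Step 3: the sharp bound.**

Let $j\le r$ and keep the construction of Step 2. Now $\zeta=n^{-\Omega(1)}$. A bijection with an exceptional link contains a pivot, a new $\mathcal Z$-neighbour of $\varphi$, or an edge of $\mathcal Z$ disjoint from $\varphi$. By Step 2, the tame ones among these have mass at most
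$$n^{-j+o(1)}\big(n^{-3/4}+j\zeta+n^{-0.94}\big)=o(q(\varphi)).$$
By Lemma 2 with $s=0$, the others have mass at most $(1+o(1))q(\varphi)L_\varphi$. Since $L_\varphi\le M^{r^2}$, the theorem follows. ∎

### B. Proof of Theorem 2

Round 1 uses at most $(2\alpha(1+3\epsilon)+o(1))n\kappa$ queries, and Round 2 at most $(2(1+\epsilon)+o(1))n\kappa$. Choose $\delta<\epsilon/16$ so small that there are at most $n^{\epsilon/4}$ admissible sets $J$.

Let $\pi_0=\pi\cap(U\times U')$. Its size is hypergeometric with mean $(2+6\epsilon+o(1))\kappa$. So $m\le|\pi_0|\le2m$ with probability $1-o(1)$. Condition on such a $\pi$.

*A typical matching exists.* Fix $\varphi\subset\pi_0$ of size $m$. If $|\varphi\setminus S|=i\ge\delta\kappa$, then $\log L_{\varphi,S}$ is a sum of at least $i(m-1)/2\ge(1+2\epsilon)i\kappa$ bounded i.i.d. terms of mean $I$. By Hoeffding's inequality, the required bound fails with probability $e^{-\Omega(\kappa^2)}$. There are only $2^m$ sets $S$.

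*Every typical matching has fewer than $4\delta\kappa$ wrong pairs.* Call a pair *external* if at least one of its vertices is not covered by $\pi_0$. At most $(4m^2)^m|U|^{2i}=n^{i+o(\kappa)}$ candidates $\varphi$ have exactly $i$ external pairs.

Let $S$ be the set of non-external pairs of $\varphi$. Each factor of $L_{\varphi,S}$ has its own mark that is independent of all other Round 1 answers, so $\mathbb EL_{\varphi,S}=1$. Markov's inequality and a union bound exclude all candidates with $i\ge\delta\kappa$.

There remain $n^{\delta\kappa+o(\kappa)}$ candidates. Suppose one has $i\ge4\delta\kappa$ wrong pairs, and now take $S=\varphi\cap\pi$. A factor of $L_{\varphi,S}$ has $\varphi e=\pi e$ only if $\varphi$ swaps the images of the two ends of $e$. Such factors contribute at most $M^m=n^{O(1)}$.

Each other factor has mean one and depends on two links of $\pi$, and each link affects at most two factors. As in [1], these factors split into three classes of independent variables. By Hölder's inequality, $\mathbb EL_{\varphi,S}^{1/3}\le n^{O(1)}$. So the candidate is typical with probability at most $n^{-4\delta\kappa/3+O(1)}$, and a union bound finishes the claim.

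*Round 2 succeeds.* Condition also on a successful Round 1. Take $v\notin U$ with $\pi v\notin U'$, which excludes only $o(n)$ vertices. At least $(1+3\epsilon/4)\kappa$ seeds are correct, so $(v,\pi v)$ passes with probability $1-o(1)$ by the law of large numbers.

For $v'\ne\pi v$, the marks $X_{uv}$ at the seeds are independent of Round 1 and of the marks $Y_{u'v'}$. Each tested product then has mean one, so $(v,v')$ passes with probability at most $n^{-1-\epsilon/4}$. The same holds for false partners of $\pi v$. Hence $v$ is matched correctly with probability $1-o(1)$.

*Detection.* Declare correlation if a typical matching exists. Under $\mathbb Q$, taking $S=\emptyset$ shows that this has probability at most $|U|^{2m}n^{-(1+\epsilon)m}=o(1)$. ∎

### C. Proof of Theorem 3

Put $N=nk$, and use $\epsilon=\beta/16$ in Definition 4. Call pairs $(u,u')$ and $(v,v')$ *adjacent* at time $t$ if $uv\in H_t$ and $u'v'\in H'_t$. For a constant $K$, let
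$$\mathcal P_t=\{p:d_t(p)\ge N/K\}.$$
By (1), $|\mathcal P_T|\le16KN$. Let $\mathbf G$ be the matrix on $\mathcal P_T$ with entry $\sqrt{w(p)w(\tilde p)}$ when $p,\tilde p$ are adjacent at time $T$, and zero otherwise. Then $\|\mathbf G\|_F^2\le T^2/n_1^2=O(k^2)$, with a constant independent of $K$.

**Lemma 3.** For fixed $K$, condition (2) implies $\|\mathbf G\|\le(2-\beta+o(1))k$.

*Proof.* All degrees refer to time $T$. Deleting $o(N^2)$ adjacencies changes the norm by $o(k)$, by the Frobenius bound. We make three such deletions.

First, delete the pairs with $d(p)>N\log n$. There are $O(N/\log n)$ of them, each with at most $|\mathcal P_T|$ neighbours.

Second, delete the adjacencies with $d(u)d(v)>N\log n$ or $d(u')d(v')>N\log n$. Only $O(N/\log n)$ edges on either side have such a degree product, and each occurs in $O(N)$ adjacencies.

Put $s(p)=\log_nd(u)-\frac12$ for $p=(u,u')$. Every remaining adjacency $p\tilde p$ satisfies, uniformly,
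$$\log_nd(u')=\tfrac12-s(p)+o(1),\qquad s(\tilde p)=-s(p)+o(1).$$
By averaging, some $s_0\in[0.1,0.2]$ separates $|s(p)|$ from $|s(\tilde p)|$ for only $o(N^2)$ adjacencies. Third, delete these. The matrix now splits into an inner part, where $|s|\le s_0$, and an outer part.

Let $U,U'$ be the sets of vertices of degree at least $n^{1/4}$. Both have size $o(n)$. Write $x=\operatorname{ex}(H)$ and $x'=\operatorname{ex}(H')$.

The inner part is entrywise at most $1/n_1$ times the tensor product of the adjacency matrices of $H[U]$ and $H'[U']$. Its norm is at most
$$\frac{2\sqrt{e_H(U)e_{H'}(U')}}{n_1}\le\frac{x+x'}{n_1}+o(k)\le(2-2\beta+o(1))k.$$

The outer part is bipartite, between $s>s_0$ and $s<-s_0$. Define:

- $e_{aa'}$, the number of edges $uv\in H$ with $u\in V_a$, $v\in V_{a'}$ and $d(u)>\sqrt n>d(v)$;
- $e'_{aa'}$, the number of edges $u'v'\in H'$ with $u'\in V'_a$, $v'\in V'_{a'}$ and $d(u')<\sqrt n<d(v')$.

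The $(a,a')$ community block has Frobenius norm at most $\sqrt{e_{aa'}e'_{aa'}/(n_an_{a'})}$. Applying Definition 5 to $U\cup V_{a'}$ and to $U'\cup V'_a$ gives
$$\sum_a\frac{e_{aa'}}{n_{a'}}\le k+\frac x{n_1}+o(k),\qquad\sum_{a'}\frac{e'_{aa'}}{n_a}\le k+\frac{x'}{n_1}+o(k).$$
For unit vectors with block norms $f_a$ and $g_{a'}$, apply Cauchy–Schwarz to
$$\sum_{a,a'}\Big(f_a\sqrt{e'_{aa'}/n_a}\Big)\Big(g_{a'}\sqrt{e_{aa'}/n_{a'}}\Big).$$
The outer norm is thus at most the geometric mean of the two bounds above. This is at most $k+(x+x')/(2n_1)+o(k)\le(2-\beta+o(1))k$. ∎

**Lemma 4.** For fixed $K$, with $\mathbb P$-probability $1-o(1)$, the subgraph of $C_\sigma$ induced on $\pi\cap\mathcal P_\sigma$ has spectral radius at most $(2-\beta/2)k$.

*Proof.* Let $\mathbf S$ be the matrix on $V\times V'$ with entry $\ell(X_{uv},Y_{u'v'})-1$ when $uv\in H_T$ and $u'v'\in H'_T$, and zero otherwise. Then $\mathbf S=\sum_yF_y\otimes F'_y$, where
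$$F_y(u,v)=(\ell(X_{uv},y)-1)\mathbf 1\{uv\in H_T\},\qquad F'_y(u',v')=\mathbf 1\{u'v'\in H'_T,\ Y_{u'v'}=y\}.$$
Under $\mathbb Q$, the product of $F_y$ around a four-cycle has mean zero, because its last queried mark is fresh. The degenerate closed four-walks number at most $2\sum_ud(u)^2\le4nT$. Hence $\mathbb E_{\mathbb Q}\operatorname{tr}F_y^4=O(nN)=o(N^2)$. Since $\|F'_y\|\le\sqrt{2T}$,
$$\mathbb E_{\mathbb Q}\|\mathbf S\|=o(N).\tag{3}$$

Fix $r\ge2$. Apply Corollary 1 to the ordered partial matchings that form a $2r$-cycle of adjacent pairs in $\mathcal P_t$. The expected number of such cycles in $C_\sigma$ is at most
$$\mathbb E_{\mathbb Q}\sum_{p_1,\dots,p_{2r}\in\mathcal P_T}\ \prod_i\mathbf G(p_i,p_{i+1})\prod_{i<j}\big(1+\mathbf S(p_i,p_j)\big)+o(k^{2r}),$$
where $p_{2r+1}=p_1$. We have extended the sum to all tuples, which only adds nonnegative terms.

Expand the second product, as in the counting lemma for dense graphs [13]. The constant term gives $\operatorname{tr}\mathbf G^{2r}$. In any other term, select a factor $\mathbf S(p_i,p_j)$ and fix the remaining pairs. This factor absorbs any adjacency indicator between $p_i$ and $p_j$. What is left is $O(n^{-2r})$ times a bilinear form of $\mathbf S$ in two vectors with bounded entries, supported on $\mathcal P_T$. The whole term is therefore $O(n^{-2r}|\mathcal P_T|^{2r-1}\|\mathbf S\|)$, which has mean $o(k^{2r})$ by (3).

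By Lemma 3, the expected cycle count is at most $(A(2-\beta)^{2r}+o(1))k^{2r}$, with $A$ independent of $r$.

Corollary 1 also gives $\mathbb E|\pi\cap\mathcal P_\sigma|=O(Kk)$. So the closed $2r$-walks with a repeated vertex number $o(k^{2r})$ in probability. By Markov's inequality, the spectral radius exceeds $(2-\beta/2)k$ with probability at most
$$2A\Big(\frac{2-\beta}{2-\beta/2}\Big)^{2r}+o(1).$$
Since $r$ is arbitrary, the lemma follows. ∎

We now show that $\pi$ is tame at time $\sigma$ with probability $1-o(1)$.

*Conditions (T1) and (T2).* By (1), there are at most $T^2$ ordered adjacencies, and at most $T^2/(nB)$ pairs with $d_T(p)>nB$. By Corollary 1 and Markov's inequality, each condition fails with probability $O(k^2/B)+o(1)=o(1)$.

*Sparsity of the common graph.* Apply Corollary 1 to the two-edge paths that are present at some time when their centre lies outside $\mathcal P_t$. Their number is at most
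$$\sum_p\min\{d_T(p),N/K\}^2\le NT^2/K.$$
So the expected number of pairs in $\pi\setminus\mathcal P_\sigma$ with $C_\sigma$-degree at least $k/2$ is $O(k/K)+o(1)$. With probability $1-O(1/K)-o(1)$, there are at most $\beta k/8$ of them and the conclusion of Lemma 4 holds. On that event,
$$e_{C_\sigma}(S)\le(1-\beta/8)k|S|\qquad\text{for all }S\subset\pi.\tag{4}$$

Indeed, a minimal violating set $S$ has minimum degree above $k/2$. Removing its pairs outside $\mathcal P_\sigma$ therefore removes at most $(\beta k/8)|S|$ edges. More than $(1-\beta/4)k|S|$ edges remain, contradicting Lemma 4. Since $K$ is arbitrary, (4) holds with probability $1-o(1)$.

*Condition (T3).* Number the non-isolated vertices of the common graph in order of appearance. There are at most $2B+2$ of them by time $\sigma$. For each nonempty set $S$ of these numbers, apply Lemma 1 to the links inside $S$, with $\delta=\epsilon$ and $x=2s^{-1}|S|\log(2B+2)$. The failure probabilities sum to $o(1)$. Together with (4), this gives
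$$\log L_S(\sigma)\le(1+\epsilon)(1-2\epsilon)|S|\log n+O(|S|\log B)\le(1-\epsilon)|S|\log n.$$
Isolated vertices do not change $L_S$, so (T3) holds.

Thus, with probability $1-o(1)$, $\pi$ is tame at time $\sigma$. This forces $\sigma=T$ and $|C_T|\le B$. Finally, for every event $\mathcal A$ determined by the answers, Theorem 1 gives
$$\mathbb P(\mathcal A)\le o(1)+\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal A}\,m_T(\emptyset)]\le\mathbb Q(\mathcal A)+o(1).\qquad∎$$

### D. Proof of Theorem 4

Fix $S\subset V$. Let $e^S$ be the number of observed links of $\pi$ whose edge in $V$ is not inside $S$. Let $L^S$ be the product of $\ell$ over these links.

Let $\mathbb P^S$ be the model in which only the edges inside $S$ are correlated with their images. Then $L^S$ is the density of $\mathbb P$ with respect to $\mathbb P^S$ on $\pi$ and the answers. Under $\mathbb P^S$, given $\pi|_S$ and the answers, $\pi$ is uniform over
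$$\prod_a|V_a\setminus S|!\ \ge\ n^{n-|S|}e^{-O(n)}$$
completions. At most $2^nn^{\delta n}$ bijections are within $\delta n$ errors of the output. Therefore
$$\mathbb P\big(\text{at most }\delta n\text{ errors},\ L^S\le n^{n-|S|-2\delta n}\big)\le e^{O(n)}n^{-\delta n}.$$

By Lemma 1, $\log L^S\le(1+\delta)I^+e^S+\delta n\log n$, except with probability $e^{-\Omega(n\log n)}$. Both estimates survive a union bound over the $2^n$ sets $S$. So, outside an event of probability $o(1)$, a run with at most $\delta n$ errors satisfies
$$e^S\ge(n-|S|)k-4\delta nk\qquad\text{for every }S.$$

Taking $S=\emptyset$ bounds $|C|$. Also, $|H|\ge e_H(S)+e^S$ and $|H'|\ge e_{H'}(\pi S)+e^S$. Maximizing over $S$ gives the other two bounds. ∎

## References

[1] F. Shirani, S. Garg, and E. Erkip, "Matching graphs with community structure: A concentration of measure approach," Allerton Conference, 2018.

[2] F. Shirani, S. Garg, and E. Erkip, "A concentration of measure approach to correlated graph matching," arXiv:2009.00467.

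[3] Y. Wu, J. Xu, and S. H. Yu, "Settling the sharp reconstruction thresholds of random graph matching," arXiv:2102.00082.

[4] J. Ding and H. Du, "Matching recovery threshold for correlated random graphs," arXiv:2205.14650.

[5] M. Z. Rácz and A. Sridhar, "Correlated stochastic block models: Exact graph matching with applications to recovering communities," NeurIPS, 2021.

[6] D. Huang and P. Yang, "Sample complexity of correlation detection in Erdős–Rényi graphs," arXiv:2601.13966.

[7] D. Huang, X. Song, and P. Yang, "Information-theoretic thresholds for the alignments of partially correlated graphs," arXiv:2406.05428.

[8] E. Fischer and A. Matsliah, "Testing graph isomorphism," *SIAM J. Comput.*, 2008.

[9] K. Onak and X. Sun, "The query complexity of graph isomorphism: Bypassing distribution testing lower bounds," STOC, 2018.

[10] M. Z. Rácz and B. Schiffer, "Finding a planted clique by adaptive probing," *ALEA*, 2020.

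[11] J. H. Kim and V. H. Vu, "Concentration of multivariate polynomials and its applications," *Combinatorica*, 2000.

[12] L. Babai, P. Erdős, and S. M. Selkow, "Random graph isomorphism," *SIAM J. Comput.*, 1980.

[13] L. Lovász and B. Szegedy, "Limits of dense graph sequences," *J. Combin. Theory Ser. B*, 2006.
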